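# Finding Another Colorful Directed Cut Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Among $d+1$ pairs of points in $\mathbb{R}^d$, a colorful simplex that contains the origin is never unique, but finding a second one is PPAD-complete. Meunier, Mulzer, Sarrabezolles, and Stein found an easy special case: given a colorful Hamilton cycle in a digraph with $n$ vertices and two arcs in each of $n$ colors, another colorful cycle can be computed in polynomial time.

We show that the dual problem, with directed cuts in place of directed cycles, is PPAD-complete. This holds even for graphs of treewidth 3 that become planar when one vertex is deleted. It follows that finding another colorful simplex is PPAD-complete for totally unimodular point sets, and that so is finding a Nash equilibrium of a bimatrix game with totally unimodular payoff matrices. On the positive side, we extend the algorithm for cycles to any fixed number of linear side constraints. This solves the cut problem in polynomial time on every fixed orientable surface.

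## 1 Introduction

The octahedron lemma [3, 8] concerns $n$ pairs of points $C_1,\dots,C_n$ in $\mathbb{R}^{n-1}$. The points are labeled and may coincide. We refer to the pairs as *colors*, and to a set that takes one point from every pair as a *colorful choice*. A colorful choice is *feasible* if its convex hull contains the origin. The lemma says that, in general position, the number of feasible colorful choices is even. A perturbation gives the following form.

**Theorem 1 ([3, 8, 15])** *If a colorful choice $T$ has the origin in the interior of its convex hull, then there is a feasible colorful choice other than $T$.*

The problem AnotherColorfulSimplex (ACS) is to find this second choice, given the points and $T$. It was posed by Meunier and Deza [13] and belongs to colorful linear programming, a subject started by Bárány and Onn [4]. Meunier and Sarrabezolles [15] proved that ACS is PPAD-complete by a reduction from bimatrix games, and Király and Pap [10] obtained closely related results. In contrast, if every color has the origin in its own convex hull, a recent preprint of Hajiaghayi [9] finds a feasible choice in expected polynomial time, for colors of any size.

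Meunier, Mulzer, Sarrabezolles, and Stein [14, Theorem 7] gave a polynomial algorithm for a special case of ACS called AnotherColorfulCycle (ACC). Here a set of arcs is *colorful* if no color occurs in it twice. The input is a digraph with $n$ vertices and two arcs in each of $n$ colors, together with a colorful directed Hamilton cycle. The output is a different colorful directed cycle. The points of such an instance are the columns of a totally unimodular matrix. One may therefore hope that total unimodularity alone makes ACS easy, as it does for integer programming.

We show that this fails already for the dual of ACC. Let $G=(V,E)$ be a weakly connected digraph. If $\emptyset\ne U\subsetneq V$ and no arc enters $U$, then the set $\delta(U)$ of arcs leaving $U$ is a *dicut*. It is *Hamiltonian* if both $U$ and $V\setminus U$ induce trees, ignoring directions. In a planar digraph, the Hamiltonian dicuts are the directed Hamilton cycles of the dual. We define AnotherColorfulCut as follows: given a digraph with $n+2$ vertices and two arcs in each of $n$ colors, together with a colorful Hamiltonian dicut, find a different colorful dicut.

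This problem involves no numbers, and its solutions are just vertex sets. We prove the following.

- AnotherColorfulCut is PPAD-complete, even on one fixed sequence of graphs that become forests when two vertices are deleted (Theorem 3). These graphs have treewidth at most 3, have no $K_5$-minor, and become planar when one vertex is deleted.
- ACC remains polynomial under any fixed number of linear side constraints (Theorem 6). As a result, AnotherColorfulCut is polynomial on graphs of bounded orientable genus and on graphs with no $K_{3,3}$-minor (Theorem 7).
- ACS and the Nash equilibrium problem for bimatrix games are PPAD-complete for totally unimodular input (Theorem 8).

Graphs of treewidth 2 are planar. Hence neither the treewidth nor the number of deleted vertices in the first result can be lowered, unless all of PPAD can be solved in polynomial time. We are not aware of an earlier hardness result for any of these restricted problems.

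## 2 Another Colorful Cut

We write an instance of ACS as a matrix $A\in\mathbb{Q}^{(n-1)\times 2n}$ whose columns are the points. A colorful choice is feasible if and only if it contains the support of a nonzero vector $\boldsymbol{x}\ge\mathbf{0}$ with $A\boldsymbol{x}=\mathbf{0}$.

Let $G$ and $\delta(L)$ form an instance of AnotherColorfulCut. The *tension* of a potential $\varphi:V\to\mathbb{R}$ assigns the value $\varphi(u)-\varphi(v)$ to each arc $u\to v$. Suppose that a tension is nonnegative and is positive on an arc $e$ with tail $u$. Then the set $\{v \mid \varphi(v)\ge\varphi(u)\}$ defines a dicut that contains $e$ and lies in the support of the tension. We call it a *level cut*.

Let the rows of $A$ be the signed fundamental cycles of a spanning tree of $G$. There are $2n-(n+1)=n-1$ of them. The matrix $A$ is totally unimodular [18, Section 19.3], and its kernel is the space of tensions. Since $L$ and $V\setminus L$ are connected, the tensions supported on $T=\delta(L)$ are the multiples of the indicator vector of $T$. Thus $T$ satisfies the hypothesis of Theorem 1.

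Any other feasible colorful choice contains a level cut, which is colorful and differs from $T$. So AnotherColorfulCut reduces to ACS with a totally unimodular matrix. In particular, it always has a solution and it lies in PPAD [15].

### 2.1 Complexity

We reduce from Pure-Circuit. An instance consists of nodes and gates, where every node is an output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$. The values $0$ and $1$ are called *pure*. There are two kinds of gates.

- A NOR gate has two inputs and one output. If some input is $1$, the output must be $0$. If both inputs are $0$, the output must be $1$.
- A PURIFY gate has one input and two outputs. At least one output must be pure. If the input is pure, both outputs must equal it.

**Theorem 2 ([7])** Pure-Circuit *is* PPAD*-complete.*

Our graph $G_m$ consists of two vertices $s,t$ and $m$ copies of one gadget. Each gadget has the 15 vertices
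$$p_0,p_1,p_2,p_3,\quad q_0,q_1,q_2,q_3,\quad a_1,a_2,a_3,\quad b_1,b_2,b_3,\quad w .$$
We also write $a_0$ for $q_0$ and $b_0$ for $p_0$. The gadget has the following 30 arcs:

- the path $s\to p_0\to w\to t$;
- the paths $s\to z\to t$ for $z\in\{p_1,p_2,p_3,q_0,q_1,q_2,q_3\}$;
- the arcs $a_i\to a_{i-1}$, $\ a_i\to p_i$, $\ b_{i-1}\to b_i$, and $q_i\to b_i$, for $i=1,2,3$;
- the *test arc* $a_3\to b_3$.

Deleting $s$ and $t$ leaves $m$ trees with 15 vertices each. Hence $G_m$ has treewidth at most 3, and $G_m-s$ has treewidth at most 2 and is planar.

Let $L$ consist of $s$ and all vertices $q_i$ and $a_i$. The arcs with head in $L$ are the arcs $s\to q_i$ and $a_i\to a_{i-1}$, and they form a tree on $L$. The arcs inside the complement are $p_0\to w\to t$ together with $p_i\to t$ and $b_{i-1}\to b_i$ for $i\geq 1$. They also form a tree. So $\delta(L)$ is a Hamiltonian dicut.

**Theorem 3** AnotherColorfulCut *is* PPAD*-complete, even if the graph is $G_m$ for some $m$ and the given dicut is $\delta(L)$. It is also* PPAD*-complete on graphs of maximum degree $5$.*

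**Proof.** Membership was shown above. For hardness, take an instance of Pure-Circuit. For each PURIFY gate with input $u$ and outputs $v,v'$, we add two nodes $\bar v,\bar v'$. We then give every node two *predecessors*, which may coincide:

- the output of a NOR gate has the two inputs of that gate;
- for a PURIFY gate as above, $\bar v$ and $\bar v'$ each have $u$ twice, $v$ has $\bar v$ twice, and $v'$ has $\bar v'$ twice.

Let $m$ be the resulting number of nodes. We assign one gadget of $G_m$ to each node.

*The coloring.* We call the vertices $p_i$ and $q_i$ *bits*. Each bit $z$ has two distinguished arcs:
$$\operatorname{rest}(p_i)=(s\to p_i),\qquad \operatorname{flip}(p_i)=(p_i\to t),$$
$$\operatorname{rest}(q_i)=(q_i\to t),\qquad \operatorname{flip}(q_i)=(s\to q_i),$$
except that $\operatorname{flip}(p_0)=(p_0\to w)$. The pair $(p_i,q_i)$ in the gadget of a node $v$ is *probe $i$ of $v$*.

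We distribute the probes into lists called *chains*. The *switch chain* lists probe $0$ of every node. For each node $u$ there is a chain $K_u$. It first lists, in any order, probe $i$ of $v$ for all nodes $v$ and all $i\in\{1,2\}$ such that $u$ is the $i$th predecessor of $v$. It ends with probe $3$ of $u$. We read each chain as a sequence of bits, with $p_i$ before $q_i$ within a probe.

The colors are the following pairs of arcs.

- (C1) $\{a_i\to a_{i-1},\ a_i\to p_i\}$ and $\{b_{i-1}\to b_i,\ q_i\to b_i\}$, for every gadget and $i=1,2,3$.
- (C2) $\{\operatorname{rest}(z),\operatorname{flip}(z')\}$, whenever $z'$ directly follows $z$ in a chain.
- (C3) For every node $v$, the test arc of $v$ and the flip arc of the first bit of $K_v$.
- (C4) $\{\operatorname{rest}(q_3),\ w\to t\}$, for every gadget.
- (C5) The flip arc of the first bit and the rest arc of the last bit of the switch chain.

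Every arc receives exactly one color. The dicut $\delta(L)$ consists of the rest arcs, the test arcs, and the arcs $a_i\to p_i$ and $q_i\to b_i$ for $i\ge1$. It contains exactly one arc of each color, so the instance is valid.

*The colorful dicuts.* Let $\delta(U)$ be a colorful dicut with $U\ne L$, and let $\chi$ be the indicator function of $U$. We say that an arc is *cut* if it lies in $\delta(U)$. The function $\chi$ does not increase along any arc.

By (C1), $\chi(a_i)$ is at least each of $\chi(a_{i-1})$ and $\chi(p_i)$, and it does not exceed both. So it is their maximum. Likewise, $\chi(b_i)$ is the minimum of $\chi(b_{i-1})$ and $\chi(q_i)$. Therefore, in every gadget,
$$\begin{aligned}\chi(a_3)&=\max\{\chi(q_0),\chi(p_1),\chi(p_2),\chi(p_3)\},\\ \chi(b_3)&=\min\{\chi(p_0),\chi(q_1),\chi(q_2),\chi(q_3)\}.\end{aligned}\tag{1}$$
All bits and all vertices $w$ lie on directed paths from $s$ to $t$. If $\chi(s)=\chi(t)$, then $\chi$ would be constant. Hence $s\in U$ and $t\notin U$.

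We call a bit $p_i$ *flipped* if $p_i\in U$, and a bit $q_i$ *flipped* if $q_i\notin U$. A probe is *on* if both of its bits are flipped, and *off* if neither is. For every bit $z$ other than the bits $p_0$, the definitions give:

$(*)$ if $z$ is flipped, then $\operatorname{flip}(z)$ is cut, and otherwise $\operatorname{rest}(z)$ is cut.

A chain $K_v$ contains no bit $p_0$. By $(*)$ and (C2), its flipped bits form a prefix. By (C3), this prefix is empty whenever the test arc of $v$ is cut. Together with (1), this yields:

(a) If one of the probes $1,2,3$ of $v$ is on, then no bit of $K_v$ is flipped.

Suppose that the last bit $q_3$ of $K_v$ were flipped. Then all of $K_v$ would be flipped and probe $3$ of $v$ would be on, contradicting (a). So $\operatorname{rest}(q_3)$ is cut in every gadget. By (C4), we get $w\notin U$ in every gadget, and hence $(*)$ also holds for the bits $p_0$. By (C2) and (C5), either all bits of the switch chain are flipped or none is.

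If none is, then $\chi(q_0)=1$ and $\chi(p_0)=0$ in every gadget. By (1), all test arcs are cut, so no bit at all is flipped. The bits determine $\chi$ on the vertices $a_i$ and $b_i$, and we obtain $U=L$, which was excluded.

Thus $\chi(q_0)=0$ and $\chi(p_0)=1$ in every gadget. If the probes $1,2,3$ of some node were all off, then (1) would give $\chi(a_3)=0$ and $\chi(b_3)=1$, and the test arc would enter $U$. Since $q_3$ is never flipped, we conclude:

(b) If the probes $1$ and $2$ of $v$ are off, then the bit $p_3$ of $v$ is flipped.

*Decoding.* We give node $v$ the value $0$ if no bit of $K_v$ is flipped, the value $1$ if its bit $p_3$ is flipped, and the value $\bot$ otherwise. If $u$ has value $0$, all probes in $K_u$ are off. If $u$ has value $1$, all probes in $K_u$ except the last are on. By (a) and (b), every node therefore obeys the NOR rule with respect to its two predecessors. In particular, all NOR gates are satisfied.

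Now consider a PURIFY gate with input $u$ and outputs $v,v'$. If $u$ is pure, two applications of the NOR rule show that $v$ and $v'$ have the value of $u$. In general, the flipped bits of $K_u$ form a prefix, so at most one probe in $K_u$ is neither on nor off. Hence for one of $\bar v,\bar v'$, say $\bar v$, each of the probes $1$ and $2$ is on or off. By (a) and (b), $\bar v$ is pure, and then so is $v$. We have obtained a solution of the Pure-Circuit instance. Both the construction and the decoding take polynomial time.

*Bounded degree.* Only $s$ and $t$ have degree larger than 3. Number the $8m$ paths from $s$ to $t$ listed in the definition of $G_m$, and give the $j$th path its own endpoints $s_j$ and $t_j$ in place of $s$ and $t$. For each $j<8m$, add four arcs that form two new colors:
$$\{s_j\to t_j,\ s_j\to s_{j+1}\}\qquad\text{and}\qquad\{s_{j+1}\to t_j,\ t_{j+1}\to t_j\}.$$
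The maximum degree is now 5. Putting all $s_j$ into $L$ and all $t_j$ outside again gives a colorful Hamiltonian dicut.

As before, any colorful dicut $\delta(U)$ has $s_1\in U$ and $t_1\notin U$. If $s_j\in U$ and $t_j\notin U$, the first new color forces $s_{j+1}\in U$, and the second then forces $t_{j+1}\notin U$. So all $s_j$ lie in $U$ and no $t_j$ does, and the analysis above applies unchanged. $\square$

The gadgets of $G_m$ communicate only through colors, as do those in the NP-hardness proof for colorful paths in [14, Theorem 6]. The additional difficulty here is that the given dicut must split the graph into two trees and use every color, yet must not lead to an easy second solution. The switch chain achieves this: once a solution differs from $\delta(L)$, it has to satisfy every gate.

### 2.2 A Special Case

We next consider ACC *with $k$ side constraints*. This is an instance $(A,T)$ of ACS that comes with a digraph $D$, whose arcs are the $2n$ columns of $A$, and a rational matrix $W$ with $k$ rows, such that
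$$\ker A=\{\boldsymbol{x} \mid \boldsymbol{x}\text{ satisfies flow conservation in }D,\ W\boldsymbol{x}=\mathbf{0}\}.$$
Loops and parallel arcs are allowed. For $k=0$ we recover ACC.

We may drop redundant rows of $W$. We may also make $D$ connected by identifying one vertex from each component, since this does not change the set of circulations. As $A$ has rank $n-1$, the digraph $D$ then has $n-k$ vertices.

Let $\boldsymbol{x}^0\in\ker A$ be the nonnegative vector with support $T$ and coordinate sum $1$. We write $\operatorname{out}_{\boldsymbol{x}}(v)$ and $\operatorname{in}_{\boldsymbol{x}}(v)$ for the sum of $\boldsymbol{x}$ over the arcs with tail $v$ and with head $v$, respectively. The columns in $T$ span all columns of $A$, so $T$ contains a spanning tree of $D$. Hence $\operatorname{out}_{\boldsymbol{x}^0}(v)=\operatorname{in}_{\boldsymbol{x}^0}(v)>0$ for every vertex $v$.

Let $H$ be the multigraph on the vertices of $D$ that has one edge for each color, joining the tails of its two arcs. The *excess* of a component of $H$ is its number of edges minus its number of vertices. Every vertex is the tail of an arc in $T$, so all excesses are nonnegative, and they sum to $k$. Let $H'$ be the union of the components of positive excess if $k>0$, and an arbitrary component if $k=0$.

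A *candidate* is a colorful choice that agrees with $T$ on all colors outside $H'$ and in which every vertex is the tail of some arc. We will show that it suffices to search among the candidates. We use a polytopal form of Theorem 1 (compare [10]), whose proof is the path argument of Lemke and Howson [11].

**Lemma 4** *Let $Q$ be a bounded polyhedron in an affine space of dimension $\ell\ge1$, defined by $\ell$ pairs of inequalities. Suppose that $Q$ has a vertex at which exactly one inequality of each pair is tight. Then $Q$ has another point at which at least one inequality of each pair is tight.*

**Proof.** Relax the inequalities by small generic amounts. In the resulting polytope, exactly $\ell$ inequalities are tight at every vertex, and the inequalities that were tight at the given vertex still define a vertex.

Consider the graph formed by those vertices and edges on which each of the pairs $2,\dots,\ell$ has a tight inequality. A vertex of this graph has degree 1 if pair $1$ also has a tight inequality there, and degree 2 otherwise. So there is a second vertex of degree 1. One of its tight inequalities is strict at the given vertex of $Q$.

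Let the relaxation tend to zero along a sequence on which the second vertex has a fixed set of tight inequalities. Its limit is the desired point. $\square$

**Lemma 5** *Some candidate other than $T$ is feasible.*

**Proof.** For $\varepsilon\in(0,1)$, consider the $n$ equations
$$\operatorname{out}_{\boldsymbol{x}}(v)-(1-\varepsilon)\operatorname{in}_{\boldsymbol{x}}(v)=\varepsilon\operatorname{in}_{\boldsymbol{x}^0}(v)\ \text{ for all }v,\qquad W\boldsymbol{x}=\mathbf{0}.\tag{2}$$
They are satisfied by $\boldsymbol{x}^0$. Summing the vertex equations and dividing by $\varepsilon$ gives $\sum_e x_e=1$, and we may use this equation in place of one vertex equation. As $\varepsilon\to0$, the system then tends to one that is equivalent to $A\boldsymbol{x}=\mathbf{0}$, $\sum_e x_e=1$. In the limit system, the columns of $T$ are linearly independent. So they are independent in (2) for all small $\varepsilon$. Fix such an $\varepsilon$.

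Let $\ell\geq 1$ be the number of colors in $H'$. Call an arc *allowed* if it lies in $T$ or its color lies in $H'$. There are $n+\ell$ allowed arcs, so the solutions of (2) supported on them form an affine space $F$ of dimension $\ell$. Let $Q$ be the set of nonnegative points of $F$. It is bounded, and (2) shows that $\operatorname{out}_{\boldsymbol{x}}(v)>0$ for all $\boldsymbol{x}\in Q$ and all $v$.

Let $e\in T$ have its color outside $H'$. Its tail lies in a component of excess zero, so $e$ is the only allowed arc with this tail. Hence $x_e>0$ throughout $Q$. By convexity, all inequalities that are nowhere tight on the nonempty set $Q$ can be omitted. So $Q$ is defined within $F$ by the $\ell$ pairs of inequalities $x_e\ge0$ that belong to the colors in $H'$.

The point $\boldsymbol{x}^0$ is the only point of $F$ supported on $T$, and it is positive on $T$. Thus it is a vertex as in Lemma 4, and we obtain a point $\boldsymbol{x}^\varepsilon\in Q$ whose support is colorful and not contained in $T$. Since $\operatorname{out}_{\boldsymbol{x}^\varepsilon}(v)>0$ for all $v$, this support extends to a candidate $T_\varepsilon\ne T$.

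Finally, let $\varepsilon\to0$ along a sequence on which $T_\varepsilon$ is constant and $\boldsymbol{x}^\varepsilon$ converges. The limit is a nonnegative vector in $\ker A$ with coordinate sum $1$, and it is supported on this candidate. $\square$

The algorithm lists the candidates and tests each of them by linear programming. The parameter $\varepsilon$ is needed only in the proof.

To list the candidates, fix a spanning forest of $H'$. Since $H'$ has at most $\max\{k,1\}$ components, at most $2k+1$ of its edges lie outside the forest. We try all choices of arcs for these colors. We also try all out-degree vectors. Every out-degree is at least 1, and the out-degrees of the $n-k$ vertices sum to $n$, so there are at most $n^k$ such vectors. These data determine at most one candidate: the out-degree of a leaf of the forest determines the choice on its edge, and we can remove the leaf and continue. We obtain the following result.

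**Theorem 6** ACC *with $k$ side constraints can be solved in time $(4n)^k$ times a polynomial in the input size.*

For $k=0$, the only candidate other than $T$ arises by switching along the cycle of $H'$. This is the matching argument of [14, Theorem 7]. The discounted flows in (2) are a standard example of a Leontief substitution system [19].

## 3 Applications to Surfaces and Games

We first use Theorem 6 to find graph classes on which AnotherColorfulCut is easy. On an orientable surface, tensions are dual circulations that satisfy a few homology constraints. This classical fact also underlies the flow algorithms of Chambers, Erickson, and Nayyeri [5].

**Theorem 7** *Given a cellular embedding of the graph in the orientable surface of genus $g$,* AnotherColorfulCut *can be solved in time $(4n)^{2g}\,n^{O(1)}$. Without a given embedding, it can be solved in polynomial time on graphs of bounded orientable genus and on graphs with no $K_{3,3}$-minor.*

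**Proof.** Let $A$ be the cycle matrix of $G$ from Section 2. Let $D$ be the dual digraph, in which each arc leads from the face on its left to the face on its right. It is connected, and by Euler's formula it has $n-2g$ vertices.

The rows of the incidence matrix of $D$ are the signed face boundaries of $G$. They lie in the row space of $A$ and span a subspace of dimension $n-2g-1$. Adding $2g$ suitable rows of $A$ gives the whole row space, so Theorem 6 applies with $k=2g$. For bounded genus, an embedding can be computed in linear time [16].

It remains to show that a graph with a Hamiltonian dicut and no $K_{3,3}$-minor is planar. Suppose not. By Kuratowski's theorem, it contains a subdivision $K$ of $K_5$, with branch vertices $v_1,\dots,v_5$. One side $S$ of the dicut contains three of them, say $v_1,v_2,v_3$.

Since $S$ induces a tree, the subdivided triangle $v_1v_2v_3$ has a vertex outside $S$, say on the path $P$ from $v_1$ to $v_2$. The subdivided triangle $v_3v_4v_5$ also has a vertex outside $S$. The complement of $S$ is connected and avoids $v_1$ and $v_2$. So it contains a path from an inner vertex $y$ of $P$ to a vertex of $K-P$ that is otherwise disjoint from $K$.

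After contracting edges of $K$, we may assume that this path ends in some $v_j$ with $j\ge3$. Then $y$ and the other two of $v_3,v_4,v_5$ are joined to $v_1,v_2,v_j$ by nine internally disjoint paths. This is a $K_{3,3}$-minor, a contradiction. $\square$

We do not know the complexity on nonorientable surfaces, nor whether the exponent of $n$ must grow with $g$.

Our second application concerns totally unimodular matrices. Finding a Nash equilibrium of a bimatrix game is known to be PPAD-complete for win-lose games [1] and for sparse games [6], while planar win-lose games can be solved in polynomial time [2]. We show that total unimodularity does not help. The proof uses imitation games [12], in which the column player's payoff matrix is the identity $I$.

**Theorem 8** ACS *is* PPAD*-complete for totally unimodular matrices $A$. Finding a Nash equilibrium of a bimatrix game $(R,I)$ is* PPAD*-complete, even if $R$ is totally unimodular and has at most $15$ nonzero entries in each row and column.*

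**Proof.** The first claim follows from Theorem 3 and the reduction at the start of Section 2. For the second, membership is due to Papadimitriou [17].

Take an instance on $G_m$. Let $e_i\in\delta(L)$ and $f_i\notin\delta(L)$ be the two arcs of color $i$. Ignoring directions, there is a unique path from $s$ to $t$ that uses $e_i$ and otherwise only arcs $f_j$. Set $R_{ij}=1$ if this path traverses $f_j$ forward, $R_{ij}=-1$ if it traverses $f_j$ backward, and $R_{ij}=0$ otherwise.

After identifying $s$ with $t$, the arcs $f_j$ form a spanning tree, and the rows of $R$ are its fundamental cycles restricted to the tree. So $R$ is totally unimodular [18, Section 19.3]. An entry $R_{ij}$ is nonzero only if $e_i$ and $f_j$ lie in the same gadget, and a gadget has 15 arcs of each kind.

Let $(\boldsymbol{y},\boldsymbol{x})$ be an equilibrium, where $\boldsymbol{y}$ is the row player's strategy, and put $\lambda=\max_i(R\boldsymbol{x})_i$. If $x_i>0$, then $y_i$ is a largest coordinate of $\boldsymbol{y}$. Hence $y_i>0$, and so $(R\boldsymbol{x})_i=\lambda$.

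Choose a potential $\varphi$ with $\varphi(s)-\varphi(t)=\lambda$ whose tension on $f_j$ is $x_j$ for all $j$. Its tension on $e_i$ is $\lambda-(R\boldsymbol{x})_i$. This is nonnegative, and it vanishes whenever $x_i>0$. The tension is therefore nonnegative with colorful support, and it is positive on some $f_j$. A level cut through $f_j$ is a colorful dicut other than $\delta(L)$. $\square$

The games in this proof always have equilibria of a very simple form. If $\delta(U)$ is a second colorful dicut, then both players can mix uniformly over $\{j \mid f_j\in\delta(U)\}$. The hardness thus lies entirely in finding the support.
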